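\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}


\begin{document}

\title{Lower Bounds for the Output-Sensitive Construction of Acyclic Decision Graphs from Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Durdymyradov and Moshkov determined when an acyclic decision graph for a system of decision rules can be built in polynomial time. Their negative results rest on systems for which every graph is large. We ask whether a graph can be built quickly whenever a small one exists, and measure time in terms of $N$, the size of the system plus the minimum number of nodes in a graph. For five of their six problems, time polynomial in $N$ is enough. Our main results concern the sixth, All Decisions, in which attributes take only the values that occur in the system and the graph must return a realizable rule for every decision that has one. For this problem, time polynomial in $N$ is possible only if $\mathrm{P}=\mathrm{NP}$, even for two-valued attributes and rules of length at most one. For rules of length at most one, we give an algorithm with time $N^{O(\log N)}$ and prove that, under the Exponential Time Hypothesis, its exponent is optimal up to a constant factor. For two-valued attributes and rules of length at most two, quasi-polynomial time is impossible unless all problems in $\mathrm{NP}$ can be solved in quasi-polynomial time.
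\end{abstract}

{\it Keywords}: decision rule system, acyclic decision graph, output-sensitive algorithm, lower bound.

\section{Introduction}\label{S1}

This paper studies the time needed to convert a system of decision rules into an acyclic decision graph. Its starting point is the work of Durdymyradov and Moshkov \cite{DM23}. For six problems attached to a rule system, they found all pairs $(k,d)$ for which the conversion takes polynomial time, where $k$ is the maximum number of values of an attribute and $d$ is the maximum length of a rule. In every negative case, their proof exhibits systems whose graphs are exponentially large.

Such proofs say nothing about systems that have small graphs, and these are the systems that one would like to convert. The natural improvement of \cite{DM23} would be an algorithm with time polynomial in
\[
N=(\mbox{size of the system})+(\mbox{minimum number of nodes in a graph for it}).
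\]
Assuming $\mathrm{P}\neq\mathrm{NP}$, we determine exactly when this improvement is possible.

Three lines of earlier research are close to this question.

\begin{itemize}
\item The syntactic approach to the transformation of rule systems, in which only the rules are known and the data behind them are not. The paper \cite{DM23} belongs to it, and later developments can be found in \cite{DM25,DMO26}. To our knowledge, the time of constructing acyclic decision graphs has not been studied there as a function of $N$.

\item Output-sensitive enumeration. B\'erczi et al.\ \cite{Berczi21} showed that the truth patterns of the clauses of a CNF formula with bounded clause length can be listed in incremental polynomial time. For two-valued attributes, these patterns are the possible sets of realizable rules.

\item Automatability, that is, the search for a proof in time bounded in terms of the shortest proof. It is NP-hard for resolution \cite{AM20}; see also \cite{AR08}. For tree-like resolution, time $N^{O(\log N)}$ suffices \cite{BP96}, and the Exponential Time Hypothesis (ETH) excludes time $N^{o(\log N/\log\log N)}$ \cite{Rezende21}. Similarly, decision trees can be properly learned in quasi-polynomial time \cite{EH89}, and a matching lower bound was derived in \cite{KST23} from a conjecture on set cover.
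\end{itemize}

A rule is realizable for an input if its left-hand side is true. The problems from \cite{DM23} ask for all realizable rules ($AR$), for a realizable rule for each decision that has one ($AD$), or for some realizable rule if there is any ($SR$). In these three problems, attributes take only values mentioned in the system. In the extended versions $EAR$, $EAD$, and $ESR$, they can also take other values.

For all problems except $AD$, time polynomial in $N$ can be reached with known enumeration techniques (Theorem \ref{T1}). We include this fact for contrast. Our main results concern $AD$, for which the case $k=1$ is polynomial by \cite{DM23}.

\begin{itemize}
\item For any $k\geq 2$ and $d\geq 1$, time polynomial in $N$ is possible if and only if $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{T2}).

\item For $d=1$, time $N^{O(\log N)}$ is possible (Theorem \ref{T4}). For $k\geq 2$, ETH excludes time $N^{c\log N}$ for some $c>0$ (Theorem \ref{T2}). Thus, under ETH, the exponent is $\Theta(\log N)$, with no loss of a factor $\log\log N$.

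\item For any $k\geq 2$ and $d\geq 2$, time quasi-polynomial in $N$ is impossible unless all problems in $\mathrm{NP}$ can be solved in quasi-polynomial time (Theorem \ref{T3}).
\end{itemize}

Several ideas are borrowed. Running an algorithm with a clock on instances with a gap is the usual argument in automatability, and turning a gap in a covering problem into a gap in the exponent appears in \cite{AR08}. The bound for $k=d=2$ starts from the PCP theorem and parallel repetition, and treats lists of labels as in the Min-Rep problem \cite{Kortsarz01}. The bounds for $d=1$ do not use the PCP theorem. Our algorithm follows a principle of \cite{EH89,FK96}: a small cover forces the existence of a variable that is worth branching on.

Section \ref{S2} fixes the terminology, and Section \ref{S3} builds the hard rule systems. Section \ref{S4} deals with the five easy problems. Section \ref{S5} proves the lower bounds for $AD$, and Section \ref{S6} gives the matching algorithm for $d=1$. Section \ref{S7} summarizes the results.

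\section{Main Definitions and Notation}\label{S2}

The notions in Sections \ref{S2.1} and \ref{S2.2} follow \cite{DM23}. We write $\omega=\{0,1,2,\ldots\}$, $[p]=\{1,\ldots,p\}$, and $E_q=\{0,\ldots,q-1\}$. The symbol $\log$ denotes the binary logarithm.

\subsection{Decision Rule Systems}\label{S2.1}

\begin{definition}
A \emph{decision rule} $r$ of \emph{length} $m\geq 0$ has the form
\[
(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_m}=\delta_m)\rightarrow\sigma,
\]
with distinct attributes $a_{i_1},\ldots,a_{i_m}$, values $\delta_1,\ldots,\delta_m\in\omega$, and \emph{decision} $\sigma\in\omega$. Finite nonempty sets of rules are called \emph{systems}.
\end{definition}

Let $K(r)$ be the set of equations on the left-hand side of $r$. For a set $Z$ of rules, $K(Z)$, $A(Z)$, and $D(Z)$ are the sets of equations, attributes, and decisions that occur in $Z$. A set of equations is \emph{consistent} if it gives no attribute two different values.

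For a system $S$, put $n(S)=|A(S)|$. We always assume that $n(S)>0$. Let $V_S(a)$ be the set of values that occur with the attribute $a$ in $S$, and let $EV_S(a)=V_S(a)\cup\{\ast\}$, where $\ast$ stands for any other value. The products of these sets over $a\in A(S)$ are denoted by $V(S)$ and $EV(S)$. Let $k(S)=\max_a|V_S(a)|$, let $d(S)$ be the largest length of a rule in $S$, and let
\[
\Sigma(k,d)=\{S:k(S)=k,\ d(S)=d\}.
\]
By $size(S)$ we mean the length of the text of $S$ with all numbers in binary. We will use structured names for attributes and decisions, which are to be replaced by consecutive numbers.

A rule $r$ is \emph{realizable} for a tuple $\bar\delta$ of attribute values if $\bar\delta$ satisfies $K(r)$. Let $D_S(\bar\delta)$ be the set of decisions of the rules of $S$ that are realizable for $\bar\delta$.

\begin{definition}
Let all rules of a set $Z\subseteq S$ be realizable for $\bar\delta$. Then $Z$ is a \emph{solution} for $\bar\delta$ of the problem
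\begin{itemize}
\item \emph{All Rules} if it contains every realizable rule;
\item \emph{All Decisions} if $D(Z)=D_S(\bar\delta)$;
\item \emph{Some Rules} if $Z\neq\emptyset$ or no rule is realizable.
\end{itemize}
For tuples from $V(S)$, these problems are denoted by $AR(S)$, $AD(S)$, and $SR(S)$. For tuples from $EV(S)$, they are denoted by $EAR(S)$, $EAD(S)$, and $ESR(S)$.
\end{definition}

Let $C$ be one of the six problems. A family of subsets of $S$ is \emph{covering} for $C(S)$ if it contains a solution for every tuple. Let $T_C(S)$ be the minimum cardinality of a covering family. This is the parameter $T_C(S)$ of \cite{DM23}, the minimum number of different terminal labels in a decision tree. Indeed, the labels of a tree form a covering family, and a tree that reads all attributes can take its labels from any covering family.

\subsection{Acyclic Decision Graphs}\label{S2.2}

An \emph{acyclic decision graph} for $C(S)$ is a finite directed acyclic graph with a single root, in which parallel edges are allowed. Each terminal node carries a subset of $S$. Each other node carries an attribute $a\in A(S)$ and has one leaving edge for each element of $V_S(a)$, or of $EV_S(a)$ if the problem is an extended one. A path $\xi$ from the root to a terminal node determines the set $K(\xi)$ of the equations read along it and the label $\tau(\xi)$ of its last node.

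\begin{definition}
The graph \emph{solves} $C(S)$ if, for each such path $\xi$ with consistent $K(\xi)$, we have $K(\tau(\xi))\subseteq K(\xi)$, and $\tau(\xi)$ is a solution for every tuple that satisfies $K(\xi)$.
\end{definition}

This is equivalent to the definition in \cite{DM23}, since $K(r)\cup K(\xi)$ is inconsistent exactly when no tuple satisfies it. Let $L^{DG}_C(S)$ be the minimum number of nodes in a graph that solves $C(S)$.

\begin{exmp}
For $\sigma\in[t]$ and $\delta\in E_2$, let $S$ contain the rules $(a_0=\delta)\rightarrow\sigma$ and $(a_\sigma=\delta)\rightarrow\sigma$. To solve $AD(S)$, it is enough to read $a_0$, and $L^{DG}_{AD}(S)=3$. On the other hand, $T_{AR}(S)=2^{t+1}$ and $T_{EAD}(S)\geq 3^t$. Hence a graph for $AD(S)$ obtained by solving $AR(S)$ or $EAD(S)$ can be exponentially more expensive to build than an optimal one.
\end{exmp}

\subsection{Output-Sensitive Algorithms}\label{S2.3}

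Algorithms are deterministic and sequential. As in \cite{DM23}, they create at most one node of the graph per step. Put
\[
N_C(S)=size(S)+L^{DG}_C(S).
\]

\begin{definition}
An algorithm \emph{constructs graphs for $C$ in time $F(N)$} on a class of systems if, for each system $S$ of the class, it outputs an acyclic decision graph solving $C(S)$ within $O(F(N_C(S)))$ steps.
\end{definition}

The algorithm is not told $N_C(S)$, and its output does not have to be a smallest graph. Time $2^{(\log N)^{O(1)}}$ is called \emph{quasi-polynomial}, and $\mathrm{QP}$ is the class of languages decidable in quasi-polynomial time.

A 3-CNF formula is a nonempty set of clauses, each with one to three literals over distinct variables. ETH \cite{IP01} states that, for some $\eta>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\eta n})$.

\begin{definition}
An \emph{$(M,G)$-reduction} to $\Sigma(k,d)$ is an algorithm that, for all large $n$, transforms each 3-CNF formula $\varphi$ with $n$ variables in time $M(n)$ into a system $S_\varphi\in\Sigma(k,d)$ such that
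\begin{itemize}
\item $N_{AD}(S_\varphi)\leq M(n)$ for all unsatisfiable $\varphi$;
\item $T_{AD}(S_\varphi)\geq G(n)$ for all satisfiable $\varphi$.
\end{itemize}
We use the same name if the roles of satisfiable and unsatisfiable formulas are exchanged.
\end{definition}

\section{Auxiliary Statements}\label{S3}

We first show that, up to polynomial factors, constructing a graph is the same task as constructing a covering family. After that, we describe four reductions. The constants $c_0$ in this section may depend on $k$ and $d$.

\subsection{Covering Families}\label{S3.1}

\begin{lemma}\label{L1}
Let $C\in\{AD,EAD\}$. Then
\[
T_C(S)\leq L^{DG}_C(S)\leq (n(S)+1)\,T_C(S).
\]
Moreover, from a covering family $\mathcal Z$, a graph solving $C(S)$ with at most $(n(S)+1)|\mathcal Z|$ nodes can be built in time polynomial in $size(S)$ and $|\mathcal Z|$.
\end{lemma}

\begin{proof}
The terminal labels of a graph that solves $C(S)$ form a covering family, which gives the first inequality. The second inequality follows from the last statement, which we now prove.

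Discard from $\mathcal Z$ all sets $Z$ with inconsistent $K(Z)$. List the other sets as $Z_1,\ldots,Z_t$ so that $|D(Z_1)|\geq\cdots\geq|D(Z_t)|$. For each $i$, form a chain that checks the at most $n(S)$ equations of $K(Z_i)$ one after another and ends in a terminal node labeled with $Z_i$. A failed check leads to the first node of chain $i+1$ if $i<t$, and to the terminal node of chain $t$ if $i=t$. Take the first node of chain $1$ as the root and delete all unreachable nodes.

Let $\bar\delta$ be a tuple, and let $Z_j$ be a solution for it. Let $i\leq j$ be the first index for which $\bar\delta$ satisfies $K(Z_i)$. The path of $\bar\delta$ passes all checks of chain $i$ and ends with the label $Z_i$. We have $D(Z_i)\subseteq D_S(\bar\delta)=D(Z_j)$ and $|D(Z_i)|\geq|D(Z_j)|$, so $Z_i$ is a solution for $\bar\delta$. Finally, if $K(\xi)$ is consistent, then some tuple satisfies it, and every such tuple follows $\xi$. Hence the graph solves $C(S)$.
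\end{proof}

The range of an attribute in $AD(S)$ depends on $S$. The next lemma lets us prescribe the ranges and increase $k$ and $d$. Let all attribute values in $S$ belong to $E_q$. Denote by $T^q(S)$ the minimum cardinality of a family that contains a solution of All Decisions for every tuple with values in $E_q$. Attributes that do not occur in $S$ have no effect on this number.

\begin{lemma}\label{L2}
Fix $k\geq q$ and $d\geq 1$. From a system $S$ with values in $E_q$ and $d(S)\leq d$, one can build in polynomial time a system $S'\in\Sigma(k,d)$ such that $T_{AD}(S')=T^q(S)$ and $N_{AD}(S')\leq size(S)^{O(1)}\,T^q(S)$.
\end{lemma}

\begin{proof}
Take a new decision $\sigma_0$ and new attributes $b_1,\ldots,b_d$. Add to $S$ the rule $r_0$ of length $0$ with decision $\sigma_0$, and the rules
\begin{align*}
&(a=\delta)\rightarrow\sigma_0 && (a\in A(S),\ \delta\in E_q),\\
&(b_1=\delta)\wedge(b_2=0)\wedge\cdots\wedge(b_d=0)\rightarrow\sigma_0 && (\delta\in E_k).
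\end{align*}
The resulting system $S'$ belongs to $\Sigma(k,d)$, and $V_{S'}(a)=E_q$ for all $a\in A(S)$. Consider a tuple from $V(S')$ and its restriction to $A(S)$. If $Z$ is a solution for $S$, then $Z\cup\{r_0\}$ is a solution for $S'$. If $Z'$ is a solution for $S'$, then $Z'\cap S$ is a solution for $S$. Hence $T_{AD}(S')=T^q(S)$. The bound on $N_{AD}(S')$ follows from Lemma \ref{L1}.
\end{proof}

\subsection{Hard Systems with Rules of Length One}\label{S3.2}

Let $Y$ be a set of two-valued attributes, let $\mathcal R$ and $\mathcal H$ be nonempty families of sets of equations over $Y$, and let $p,t\geq 1$. We define a system $S(\mathcal R,\mathcal H,p,t)$. Besides $Y$, it uses two-valued attributes $z_{R,j}$ and $w_{i,j}$, where $R\in\mathcal R$, $i\in[p]$, and $j\in[t]$. Its decisions are the triples $(H,i,j)\in\mathcal H\times[p]\times[t]$. The rules with decision $(H,i,j)$ are
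\begin{align}
e&\rightarrow(H,i,j) && (e\in H),\label{E1}\\
(z_{R,j}=\delta)&\rightarrow(H,i,j) && (R\in\mathcal R,\ R\cap H=\emptyset,\ \delta\in E_2),\label{E2}\\
(w_{i,j}=\delta)&\rightarrow(H,i,j) && (\delta\in E_2).\label{E3}
\end{align}

A solution can always be found by reading the $pt$ attributes $w_{i,j}$. If the input satisfies some $R\in\mathcal R$, then the equations of $R$ and only $t$ further attributes are enough.

\begin{lemma}\label{L3}
Let $S=S(\mathcal R,\mathcal H,p,t)$.

(a) If every tuple $y\in E_2^Y$ satisfies some $R\in\mathcal R$, then $T^2(S)\leq|\mathcal R|\,2^t$.

(b) Let $y^*\in E_2^Y$ have the following property: for any $R_1,\ldots,R_p\in\mathcal R$, not necessarily distinct, there is $H\in\mathcal H$ that intersects each of them and consists of equations that are false for $y^*$. Then $T^2(S)\geq 2^{pt}$.
\end{lemma}

\begin{proof}
(a) Fix $R\in\mathcal R$ and $(\delta_1,\ldots,\delta_t)\in E_2^t$. For each decision $(H,i,j)$, choose one rule. If $R\cap H\neq\emptyset$, take a rule (\ref{E1}) with $e\in R\cap H$. Otherwise, take the rule (\ref{E2}) with the left-hand side $z_{R,j}=\delta_j$. The chosen set contains all decisions. It is therefore a solution for every tuple that satisfies $R$ and the equations $z_{R,j}=\delta_j$, $j\in[t]$. By the assumption, each tuple has a solution among these $|\mathcal R|\,2^t$ sets.

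(b) Consider only tuples that agree with $y^*$ on $Y$, and let $Z$ be a solution for one of them. Because of the rules (\ref{E3}), the set $D(Z)$ contains all decisions. Fix $j\in[t]$. We claim that $A(Z)$ contains at least $p$ of the attributes $z_{R,j}$, $R\in\mathcal R$, and $w_{i,j}$, $i\in[p]$.

Put $\mathcal R_j=\{R:z_{R,j}\in A(Z)\}$. If $|\mathcal R_j|\geq p$, the claim holds. Otherwise, there is $H\in\mathcal H$ that intersects all members of $\mathcal R_j$ and consists of equations false for $y^*$. For each $i\in[p]$, the set $Z$ contains a rule with decision $(H,i,j)$. This rule is not of the form (\ref{E1}), since it is realizable. It is not of the form (\ref{E2}), since $H$ intersects all members of $\mathcal R_j$. Hence $w_{i,j}\in A(Z)$ for all $i\in[p]$, and the claim holds again.

Thus, $K(Z)$ fixes at least $pt$ attributes outside $Y$. Therefore $Z$ is a solution for at most a fraction $2^{-pt}$ of the tuples under consideration, and at least $2^{pt}$ sets are needed.
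\end{proof}

\begin{lemma}\label{L4}
Let $k\geq 2$ and $d\geq 1$. There is a constant $c_0$ such that, for every integer $p\geq 1$, there exists an $(n^{c_0p},n^{p^2})$-reduction to $\Sigma(k,d)$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of variables of $\varphi$. For each clause, put into $\mathcal R$ the set of at most three equations that falsifies it. Let $\mathcal H$ consist of all sets of at most $p$ equations over $Y$. Put $t=p\lceil\log n\rceil$ and $S=S(\mathcal R,\mathcal H,p,t)$. We have $|\mathcal R|\leq(2n+1)^3$, $|\mathcal H|\leq(2n+1)^p$, and $2^t\leq(2n)^p$. For $n\geq\max\{p,2\}$, the system $S$ is built in time $n^{O(p)}$, where the hidden constant does not depend on $p$.

If $\varphi$ is unsatisfiable, then $T^2(S)\leq n^{O(p)}$ by Lemma \ref{L3}(a). Let $y^*$ satisfy $\varphi$. Then each $R\in\mathcal R$ contains an equation that is false for $y^*$. One such equation from each of $R_1,\ldots,R_p$ gives the set $H$ required in Lemma \ref{L3}(b). Hence $T^2(S)\geq 2^{pt}\geq n^{p^2}$. It remains to apply Lemma \ref{L2}.
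\end{proof}

In this reduction, each equation of $H$ costs about $\log n$ bits to specify. Under ETH, this would lose a factor $\log\log N$ in the exponent. To avoid the loss, we will arrange that each $R$ has many false equations in one row of a table. The next lemma shows that a constant number of bits per equation is then enough.

\begin{lemma}\label{L5}
For $p\geq 1$, one can construct in time $2^{O(p)}$ a family $\mathcal Q$ of $2^{O(p)}$ subsets of $[p]\times[8p]$, each of cardinality at most $p$, with the following property. For any $i_1,\ldots,i_p\in[p]$ and any sets $\Delta_1,\ldots,\Delta_p\subseteq[8p]$ of cardinality at least $p$, some $Q\in\mathcal Q$ intersects all the sets $\{i_s\}\times\Delta_s$, $s\in[p]$.
\end{lemma}

\begin{proof}
Put $h=\lfloor 8\ln p\rfloor+1$. Let $\mathcal Q$ consist of all sets $\{(i_s,u_{j_s}):s\in[p]\}$, where
\begin{itemize}
\item $i_1\leq\cdots\leq i_p$ are elements of $[p]$;
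\item $u_1,\ldots,u_h$ are elements of $[8p]$;
\item $j_1,\ldots,j_p$ are elements of $[h]$ with $j_1+\cdots+j_p\leq 8p$.
\end{itemize}
The three sequences can be chosen in at most $4^p$, $(8p)^h$, and $\binom{8p}{p}$ ways, respectively. The product of these numbers is $2^{O(p)}$, and all choices can be listed in time $2^{O(p)}$.

Let pairs $(i_s,\Delta_s)$ be given. Renumber them so that $i_1\leq\cdots\leq i_p$. Each $\Delta_s$ contains at least one eighth of $[8p]$. By averaging, we can choose $u_1,\ldots,u_h$ in turn so that $u_j$ belongs to at least one eighth of those $\Delta_s$ that contain none of $u_1,\ldots,u_{j-1}$. After $j$ steps, at most $p(7/8)^j$ sets remain without a chosen element. Since $p(7/8)^h\leq pe^{-h/8}<1$, none remains at the end. Let $j_s$ be the least $j$ with $u_j\in\Delta_s$. Then
\[
\sum_{s=1}^{p}j_s=\sum_{j\geq 0}|\{s:j_s>j\}|\leq\sum_{j\geq 0}p(7/8)^j=8p.
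\]
Hence the set $\{(i_s,u_{j_s}):s\in[p]\}$ belongs to $\mathcal Q$, and it has the required intersections.
\end{proof}

\begin{lemma}\label{L6}
Let $k\geq 2$ and $d\geq 1$. For some constant $c_0$, there exists a $(2^{c_0\sqrt n},2^n)$-reduction to $\Sigma(k,d)$.
\end{lemma}

\begin{proof}
Put $p=\lceil\sqrt n\,\rceil$. Add unused variables to $\varphi$ so that there are $p^2$ variables, and divide them into $p$ blocks of $p$ variables.

We encode the blocks with a greedy (Gilbert--Varshamov) code. By Hoeffding's inequality, a Hamming ball of radius $2p$ in $E_2^{8p}$ has at most $e^{-p}2^{8p}$ elements. Choosing words greedily, we obtain in time $2^{O(p)}$ a map $enc:E_2^p\rightarrow E_2^{8p}$ whose values are at pairwise distance at least $2p$. For $v\in E_2^{8p}$, let $dec(v)$ be the first $x\in E_2^p$ for which $enc(x)$ is nearest to $v$. By the triangle inequality,
\begin{equation}\label{E4}
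dec(v)\neq x\quad\Longrightarrow\quad v\mbox{ and }enc(x)\mbox{ differ in at least }p\mbox{ positions.}
\end{equation}

Let $Y=\{y_{i,u}:i\in[p],\ u\in[8p]\}$, viewed as a table with $p$ rows. If row $i$ is filled with a word $v$, we regard $dec(v)$ as the assignment to block $i$. Let $\mathcal R$ consist of all sets of equations that fill at most three rows completely, involve no other rows, and are such that the decoded blocks falsify a clause of $\varphi$. Let $\mathcal H$ consist of all sets of equations that assign values to the cells of some $Q\in\mathcal Q$, where $\mathcal Q$ is the family from Lemma \ref{L5}. Both families are nonempty, $|\mathcal R|\leq(p+1)^3\,2^{24p}$, and $|\mathcal H|\leq 2^p|\mathcal Q|$. Hence $S=S(\mathcal R,\mathcal H,p,p)$ is built in time $2^{O(p)}$.

Let $\varphi$ be unsatisfiable. The decoding of any $y\in E_2^Y$ falsifies a clause, and the variables of this clause lie in at most three blocks. So $y$ satisfies some $R\in\mathcal R$. By Lemma \ref{L3}(a), $T^2(S)\leq 2^{O(p)}$.

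Let $\varphi$ have a satisfying assignment with blocks $x_1^*,\ldots,x_p^*$, and let $y^*$ be the table with rows $enc(x_1^*),\ldots,enc(x_p^*)$. Take $R_1,\ldots,R_p\in\mathcal R$. The decoding of $R_s$ falsifies a clause, so $R_s$ fills some row $i_s$ with a word that is not decoded to $x^*_{i_s}$. Let $\Delta_s$ be the set of positions of this row in which $R_s$ disagrees with $y^*$. By (\ref{E4}), $|\Delta_s|\geq p$. Choose $Q\in\mathcal Q$ that intersects all the sets $\{i_s\}\times\Delta_s$, and put
\[
H=\{\,y_{i,u}=1-y^*_{i,u}:(i,u)\in Q\,\}.
\]
Then $H\in\mathcal H$, all its equations are false for $y^*$, and $H$ intersects every $R_s$. By Lemma \ref{L3}(b), $T^2(S)\geq 2^{p^2}\geq 2^n$. It remains to apply Lemma \ref{L2}.
\end{proof}

\subsection{Hard Systems with Longer Rules}\label{S3.3}

A \emph{constraint graph} is a bipartite multigraph together with a finite set of labels $\Omega$ and a nonempty relation $\Pi_e\subseteq\Omega^2$ for each edge $e$. A labeling $f$ of the vertices \emph{satisfies} an edge $e$ with left end $u$ and right end $v$ if $(f(u),f(v))\in\Pi_e$. We use the following consequence of the PCP theorem \cite{ALMSS98} and the parallel repetition theorem \cite{Raz98}. For the version with regular sides, see \cite[Section 2]{Feige98}.

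\begin{lemma}[\cite{ALMSS98,Feige98,Raz98}]\label{L7}
There is $\gamma>0$ with the following property. Given a 3-CNF formula $\varphi$ with $n\geq 2$ variables and an integer $\ell\geq 1$, one can build in time $n^{O(\ell)}$ a constraint graph in which vertices of the same side have the same positive degree. If $\varphi$ is satisfiable, some labeling satisfies all its edges. Otherwise, every labeling satisfies at most a fraction $2^{-\gamma\ell}$ of the edges.
\end{lemma}

We may assume that all vertices have the same degree. To achieve this, replace each vertex by as many copies as there are vertices on the other side, and replace each edge by all edges between the copies of its ends. The new graph is regular, and a labeling that satisfies all edges carries over to it. Conversely, given a labeling of the new graph, choose a random copy of each vertex. This gives a labeling of the old graph that satisfies, in expectation, the same fraction of edges.

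\begin{lemma}\label{L8}
Let $k\geq 2$ and $d\geq 2$. For some constant $c_0$, there exists a $(2^{c_0\log^2n},2^n)$-reduction to $\Sigma(k,d)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L7} with $\ell=O(\log n)$ chosen so that $2^{\gamma\ell}\geq 32n^2$, and make the constraint graph regular. Let it have $s\geq 2$ vertices. For each vertex $v$ and label $\alpha$, introduce a \emph{group} of $s+1$ two-valued attributes $x_{v,\alpha,0},\ldots,x_{v,\alpha,s}$. The decisions of the system $S$ are the edges. For an edge $e$ with left end $u$ and right end $v$, the rules with decision $e$ are
\begin{align}
(x=1)\wedge(x'=1)&\rightarrow e && (x\neq x'\mbox{ in the same group}),\label{E5}\\
(x_{u,\alpha,i}=0)\wedge(x_{v,\beta,i}=0)&\rightarrow e && ((\alpha,\beta)\in\Pi_e,\ 0\leq i\leq s).\label{E6}
\end{align}
In (\ref{E5}), all groups are used, not only those of $u$ and $v$. The system is built in time $n^{O(\log n)}$.

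Let $\varphi$ be satisfiable, and let a labeling $f$ satisfy all edges. If a tuple has ones in two attributes $x,x'$ of the same group, then the rules (\ref{E5}) with these attributes form a solution. Otherwise, each of the $s$ groups $(v,f(v))$ contains at most one $1$. Since there are $s+1$ indices, some $i$ satisfies $x_{v,f(v),i}=0$ for all $v$. Then the rules (\ref{E6}) with this $i$ and with the labels given by $f$ form a solution. Hence
\[
T^2(S)\leq s|\Omega|\binom{s+1}{2}+s+1=n^{O(\log n)}.
\]

Let $\varphi$ be unsatisfiable. Form a random tuple by placing exactly one $1$ in each group, uniformly and independently. No rule (\ref{E5}) is realizable for such a tuple. Every decision has a realizable rule (\ref{E6}), because $\Pi_e\neq\emptyset$ and $s+1\geq 3$. Let $Z$ be a solution for at least one such tuple. Put
\[
\Omega_v=\{\alpha:x_{v,\alpha,i}\in A(Z)\mbox{ for some }i\},\qquad g=\frac1s\sum_v|\Omega_v|.
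\]
For each edge $e$ with ends $u$ and $v$, the set $Z$ contains a rule (\ref{E6}), so $\Pi_e$ intersects $\Omega_u\times\Omega_v$. At most $s/4$ vertices have $|\Omega_v|>4g$. By regularity, they are incident with at most half of the edges. Choose the label of each $v$ independently and uniformly from $\Omega_v$. The expected fraction of satisfied edges is at least $\frac12(4g)^{-2}$. Thus $1/(32g^2)\leq 2^{-\gamma\ell}$, and $g\geq n$.

The set $K(Z)$ requires a zero in a prescribed place in each of $gs$ different groups. So $Z$ is a solution for the random tuple with probability at most
\[
\Big(\frac{s}{s+1}\Big)^{gs}\leq 2^{-g}\leq 2^{-n}.
\]
Therefore $T^2(S)\geq 2^n$. It remains to apply Lemma \ref{L2}.
\end{proof}

If the left-hand sides can express an NP-complete problem directly, a much simpler reduction is available.

\begin{lemma}\label{L9}
Let $k\geq 2$, $d\geq 2$, and $(k,d)\neq(2,2)$. For some constant $c_0$, there exists an $(n^{c_0},2^n)$-reduction to $\Sigma(k,d)$.
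\end{lemma}

\begin{proof}
If $d\geq 3$, put $q=2$ and define $\mathcal R$ as in Lemma \ref{L4}. Otherwise, $k\geq 3$, and we put $q=3$. In this case, build in polynomial time a graph that is 3-colorable if and only if $\varphi$ is satisfiable. Let $\mathcal R$ consist of the sets $\{y_u=\delta,\ y_v=\delta\}$ for all edges $uv$ and all $\delta\in E_3$. In both cases, $\varphi$ is satisfiable if and only if some tuple with values in $E_q$ satisfies no member of $\mathcal R$.

For each $j\in[n]$, let $S$ contain the rule $(w_j=1)\rightarrow j$, where $w_j$ is a new attribute, and, for each $R\in\mathcal R$, the rule with left-hand side $R$ and decision $j$. If $\varphi$ is unsatisfiable, every tuple satisfies some $R$, and the $n$ rules with this left-hand side form a solution. So $T^q(S)\leq|\mathcal R|$. If $\varphi$ is satisfiable, fix a tuple that satisfies no member of $\mathcal R$ and vary $w_1,\ldots,w_n$. Every subset of $[n]$ appears as $D_S(\bar\delta)$, so $T^q(S)\geq 2^n$. It remains to apply Lemma \ref{L2}.
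\end{proof}

\section{Construction of Graphs for the Problems Other Than $AD$}\label{S4}

This section shows that $AD$ is the only problem for which a superpolynomial lower bound in terms of $N$ can hold. For $AR$ with two-valued attributes and bounded rule length, the required enumeration is that of \cite{Berczi21}. The argument below uses triangular systems in the same way as the sparse set function transforms of \cite{Wendler21}. The argument for $EAD$ is a form of the usual term-by-term multiplication of disjunctive normal forms.

\begin{theorem}\label{T1}
Let $C\in\{SR,ESR,AR,EAR,EAD\}$. There is an algorithm that constructs graphs for $C$ in time polynomial in $N$ on the class of all systems.
\end{theorem}

\begin{proof}
For $SR$ and $ESR$, an algorithm with time polynomial in $size(S)$ is given in the proof of Theorem 2(a) in \cite{DM23}. If every rule is given its own decision, then $AR$ becomes $AD$ and $EAR$ becomes $EAD$. Hence $EAR$ reduces to $EAD$, and Lemma \ref{L1} also applies to $AR$. It suffices to list a smallest covering family for $C\in\{EAD,AR\}$ in time polynomial in $size(S)$ and $T_C(S)$.

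\emph{Problem $EAD$.} For a consistent set $\alpha\subseteq K(S)$, let $D[\alpha]$ be the set of decisions of the rules $r$ with $K(r)\subseteq\alpha$. Call $\alpha$ \emph{irredundant} if $D[\beta]\neq D[\alpha]$ for all $\beta\subsetneq\alpha$. This can be tested by deleting one equation at a time. For irredundant $\alpha$, let $Z_\alpha$ contain one rule $r$ with $K(r)\subseteq\alpha$ for each decision in $D[\alpha]$.

Each tuple $\bar\delta$ satisfies an irredundant $\alpha$ with $D[\alpha]=D_S(\bar\delta)$, so the sets $Z_\alpha$ form a covering family. Conversely, extend an irredundant $\alpha$ to a tuple by the values $\ast$. Any solution $Z$ for this tuple has $K(Z)\subseteq\alpha$ and $D[K(Z)]=D[\alpha]$, and hence $K(Z)=\alpha$. Thus there are exactly $T_{EAD}(S)$ irredundant sets.

Let $\alpha\neq\emptyset$ be irredundant. Choose an inclusion-minimal $F\subseteq D[\alpha]$ such that no $\beta\subsetneq\alpha$ has $F\subseteq D[\beta]$. The set $F$ is nonempty; let $\sigma\in F$. By the choice of $F$, there is $\beta\subsetneq\alpha$ with $F\setminus\{\sigma\}\subseteq D[\beta]$. An inclusion-minimal such $\beta$ is irredundant. If a rule $r$ has decision $\sigma$ and $K(r)\subseteq\alpha$, then $F\subseteq D[\beta\cup K(r)]$, and so $\beta\cup K(r)=\alpha$. We can therefore list all irredundant sets by starting from $\emptyset$ and trying $\beta\cup K(r)$ for every listed $\beta$ and every rule $r$.

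\emph{Problem $AR$.} Let $S=\{r_1,\ldots,r_m\}$. Let $\nu_i(Z)$ be the number of tuples from $V(S)$ for which $Z$ is the set of realizable rules among $r_1,\ldots,r_i$, and put $\mathcal Z_i=\{Z:\nu_i(Z)>0\}$. Then $|\mathcal Z_i|\leq|\mathcal Z_m|=T_{AR}(S)$, $\mathcal Z_0=\{\emptyset\}$, and $\nu_0(\emptyset)=|V(S)|$. For $Z\in\mathcal Z_i$, the number of tuples that satisfy $K(Z)\cup K(r_{i+1})$ is either zero or the product of $|V_S(a)|$ over the attributes that do not occur in these equations. It also equals
\[
\sum_{Z'\in\mathcal Z_i,\ Z'\supseteq Z}\nu_{i+1}(Z'\cup\{r_{i+1}\}).
\]
Processing $\mathcal Z_i$ in order of decreasing cardinality, we find all numbers $\nu_{i+1}(Z\cup\{r_{i+1}\})$. Then $\nu_{i+1}(Z)=\nu_i(Z)-\nu_{i+1}(Z\cup\{r_{i+1}\})$, and we obtain $\mathcal Z_{i+1}$. All numbers have $O(size(S))$ bits, so $\mathcal Z_m$ is found in the required time.
\end{proof}

\section{Lower Bounds for the Problem $AD$}\label{S5}

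All bounds in this section use the same test. Suppose that we have an $(M,G)$-reduction to $\Sigma(k,d)$ and an algorithm that constructs graphs for $AD$ on this class. Suppose also that, for large $n$, the algorithm stops within $b(n)<G(n)$ steps whenever $N\leq M(n)$. Build $S_\varphi$ and run the algorithm for $b(n)$ steps. If $N_{AD}(S_\varphi)\leq M(n)$, it stops. If $T_{AD}(S_\varphi)\geq G(n)$, it does not, since by Lemma \ref{L1} its output has at least $G(n)$ nodes. For the explicit functions $b$ used below, this decides satisfiability in time polynomial in $M(n)+b(n)$.

\begin{theorem}\label{T2}
Let $k\geq 2$ and $d\geq 1$.

(a) Graphs for $AD$ can be constructed on $\Sigma(k,d)$ in time polynomial in $N$ if and only if $\mathrm{P}=\mathrm{NP}$.

(b) Under ETH, there is $c>0$ such that they cannot be constructed on $\Sigma(k,d)$ in time $N^{c\log N}$.
\end{theorem}

\begin{proof}
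(a) Suppose that time $N^a$ is possible. Take $c_0$ from Lemma \ref{L4} and an integer $p>ac_0+1$. For large $n$, the bound $b(n)=n^{ac_0p+1}$ is sufficient when $N\leq n^{c_0p}$, and $b(n)<n^{p^2}$. The test decides satisfiability in polynomial time, so $\mathrm{P}=\mathrm{NP}$.

Conversely, let $\mathrm{P}=\mathrm{NP}$. The statement that a given family is covering belongs to $\mathrm{coNP}$, so it can be checked in polynomial time. Finding a covering family with at most $t$ members, where $t$ is given in unary, is then an $\mathrm{NP}$ search problem, and it too is solvable in polynomial time. Try $t=1,2,\ldots$ until a family is found, and apply Lemma \ref{L1}.

(b) Take $c_0$ from Lemma \ref{L6}. If $N\leq 2^{c_0\sqrt n}$, then $N^{c\log N}\leq 2^{cc_0^2n}$. For $2cc_0^2<1$, an algorithm with time $N^{c\log N}$ allows us to apply the test with $b(n)=2^{2cc_0^2n}$. The test takes time $2^{O(cn)+O(\sqrt n)}$, where the hidden constants do not depend on $c$. For small enough $c$, this contradicts ETH.
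\end{proof}

\begin{theorem}\label{T3}
Let $k\geq 2$ and $d\geq 2$.

(a) If graphs for $AD$ can be constructed on $\Sigma(k,d)$ in time quasi-polynomial in $N$, then $\mathrm{NP}\subseteq\mathrm{QP}$.

(b) Under ETH, there is $c>0$ such that they cannot be constructed on $\Sigma(k,d)$ in time $2^{2^{c\sqrt{\log N}}}$.

(c) Under ETH, if $(k,d)\neq(2,2)$, then there is $c>0$ such that they cannot be constructed on $\Sigma(k,d)$ in time $2^{N^c}$.
\end{theorem}

\begin{proof}
(a) Take $c_0$ from Lemma \ref{L8}, and suppose that time $2^{(\log N)^a}$ is possible. For large $n$, the bound $b(n)=2^{(\log n)^{2a+1}}$ is sufficient when $N\leq 2^{c_0\log^2n}$, and $b(n)<2^n$. The test decides satisfiability in quasi-polynomial time.

(b) Use the same reduction and put $c=1/(2\sqrt{c_0})$. If $N\leq 2^{c_0\log^2n}$, then $2^{c\sqrt{\log N}}\leq\sqrt n$. The test with $b(n)=2^{2\sqrt n}$ would decide satisfiability in time $2^{O(\sqrt n)}$, contrary to ETH.

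(c) Take $c_0$ from Lemma \ref{L9} and put $c=1/(2c_0)$. If $N\leq n^{c_0}$, then $N^c\leq\sqrt n$, and we conclude as in (b).
\end{proof}

\begin{remark}
The proofs use the convention of \cite{DM23} that a terminal node carries rules and not only their decisions. In the systems of Lemma \ref{L3}, every decision has a realizable rule for every input, and the whole difficulty lies in choosing these rules. The bounds do not apply to the acyclic decision graphs with writing from \cite{DM23}, which can always be built in polynomial time.
\end{remark}

\section{Bound and Algorithm for Rules of Length One}\label{S6}

We now show that Theorem \ref{T2}(b) is tight for $d=1$. Throughout this section, $d(S)=1$, $m=|S|$, and $T=T_{AD}(S)$. There is no restriction on $k(S)$.

\subsection{Bound}\label{S6.1}

A \emph{box} is a product $B=\prod_{a\in A(S)}B_a$ of nonempty sets $B_a\subseteq V_S(a)$. A decision is \emph{confirmed} in $B$ if one of its rules is realizable for all tuples of $B$. Such a rule either has length $0$ or has a left-hand side $a=\delta$ with $B_a=\{\delta\}$. A rule $(a=\delta)\rightarrow\sigma$ is \emph{active} in $B$ if $\delta\in B_a$ and $\sigma$ is not confirmed in $B$. Let $\rho(B)$ be the number of active rules.

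A rule that is inactive in $B$ remains inactive in every box contained in $B$. If $\rho(B)=0$, then one confirming rule for each confirmed decision gives a common solution for all tuples of $B$.

Fix a box $B$ with $\rho(B)>0$. For nonempty $U\subseteq B_a$, let $B[a,U]$ be the box obtained by replacing $B_a$ with $U$, and define the \emph{gain}
\[
g_a(U)=1-\rho(B[a,U])/\rho(B).
\]
For $W\subseteq B_a$, let $q_a(W)$ be the fraction of the active rules of $B$ whose left-hand side is $a=\delta$ with $\delta\in W$. We have
\begin{equation}\label{E7}
g_a(U)=q_a(B_a\setminus U)\ \mbox{ if }|U|\geq 2,\qquad g_a(U)\geq q_a(B_a)\ \mbox{ if }|U|=1.
\end{equation}
Indeed, in the first case no new decision is confirmed. In the second case, each rule with the attribute $a$ is either excluded or confirms its decision. In particular, $g_a(U)\geq q_a(B_a\setminus U)$ in both cases.

A \emph{split} of $B$ is a partition of some $B_a$ with $|B_a|\geq 2$ into nonempty parts in one of three ways: into singletons, into a singleton and its complement, or into an initial segment (in the order of $\omega$) and its complement. The number of splits is polynomial in $size(S)$. For $\lambda>0$, a split with parts $U_1,\ldots,U_l$ is \emph{$\lambda$-good} if
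\[
\sum_{i=1}^{l}2^{-\lambda g_a(U_i)}\leq 1.
\]

\begin{lemma}\label{L10}
If a box $B$ with $\rho(B)>0$ has no $\lambda$-good split, then $T\geq 2^{\lambda/3}$.
\end{lemma}

\begin{proof}
For each attribute $a$, we find a probability distribution $\mu_a$ on $B_a$ such that
\begin{equation}\label{E8}
\mu_a(U)\leq 2^{-\lambda g_a(U)/3}\quad\mbox{for all nonempty }U\subseteq B_a.
\end{equation}
If $|B_a|=1$, the only gain is $0$, and (\ref{E8}) holds. Let $|B_a|\geq 2$. For $\delta\in B_a$, put $u_\delta=2^{-\lambda g_a(\{\delta\})}$ and $x_\delta=\lambda q_a(\{\delta\})$. We use the three kinds of splits in turn.

The split into singletons is not $\lambda$-good, so $\sum_\delta u_\delta>1$.

The split into $\{\delta\}$ and its complement is not $\lambda$-good, so $u_\delta+2^{-x_\delta}>1$ by (\ref{E7}). Also by (\ref{E7}), $u_\delta\leq 2^{-x_\delta}$. Hence $x_\delta<1$. Since $1-2^{-x}\geq x/2$ for $0\leq x\leq 1$, we obtain $u_\delta>x_\delta/2$.

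Finally, $\sum_\delta x_\delta<3$. Otherwise, take the shortest initial segment on which the sum of the numbers $x_\delta$ is at least $1$. This sum is less than $2$, so the sum on the complement exceeds $1$. By (\ref{E7}), both parts have gain at least $1/\lambda$, and the split is $\lambda$-good.

Thus $x_\delta/3\leq u_\delta$ for all $\delta$, and $\sum_\delta x_\delta/3<1<\sum_\delta u_\delta$. Hence there is a distribution $\mu_a$ with $x_\delta/3\leq\mu_a(\{\delta\})\leq u_\delta$ for all $\delta$. The upper bounds give (\ref{E8}) for singletons. For $|U|\geq 2$, the lower bounds and (\ref{E7}) give
\[
\mu_a(U)\leq 1-\lambda q_a(B_a\setminus U)/3=1-\lambda g_a(U)/3\leq 2^{-\lambda g_a(U)/3}.
\]

Let $\mu$ be the product of the distributions $\mu_a$, and let $Z$ be a solution for at least one tuple of $B$. The tuples of $B$ for which $Z$ is a solution are those that satisfy $K(Z)$ and violate the left-hand side of every rule whose decision is outside $D(Z)$. Since $d(S)=1$, they form a box $U=\prod_aU_a$.

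Consider a rule $r$ of the form $(a=\delta)\rightarrow\sigma$ that is active in $B$. If $\sigma\notin D(Z)$, then $\delta\notin U_a$, and $r$ is inactive in $B[a,U_a]$. If $\sigma\in D(Z)$, then $Z$ contains a rule with decision $\sigma$. Its length is $1$, because $\sigma$ is not confirmed in $B$. Let its left-hand side be $a'=\delta'$. Then $U_{a'}=\{\delta'\}$, and $r$ is inactive in $B[a',U_{a'}]$.

So every active rule contributes to at least one of the gains $g_a(U_a)$, and their sum is at least $1$. By (\ref{E8}), $\mu(U)\leq 2^{-\lambda/3}$. A covering family must contain solutions for all tuples of $B$, so it has at least $2^{\lambda/3}$ members.
\end{proof}

\subsection{Algorithm}\label{S6.2}

\noindent\emph{Algorithm} $\mathcal A_{split}$
\medskip

\noindent Begin with the box $V(S)$ and treat each box $B$ as follows. If $\rho(B)=0$, record a common solution for its tuples. Otherwise, find the least positive integer $\lambda$ for which $B$ has a $\lambda$-good split. Choose such a split, with attribute $a$ and parts $U_1,\ldots,U_l$, and treat the boxes $B[a,U_1],\ldots,B[a,U_l]$ recursively. At the end, turn the recorded solutions into a graph by Lemma \ref{L1}.

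\begin{theorem}\label{T4}
For every system $S$ with $d(S)=1$, the algorithm $\mathcal A_{split}$ builds an acyclic decision graph that solves $AD(S)$ and has at most
\[
(n(S)+1)\,|S|^{3\log T_{AD}(S)+3}
\]
nodes. Its running time is $size(S)^{O(1+\log T_{AD}(S))}$, which is at most $N^{O(\log N)}$.
\end{theorem}

\begin{proof}
Put $\Lambda=\lfloor 3\log T\rfloor+1$. Since $T<2^{\Lambda/3}$, Lemma \ref{L10} shows that every box with an active rule has a $\Lambda$-good split. Hence the algorithm always finds some $\lambda\leq\Lambda$, and the chosen split is also $\Lambda$-good. Using $1-g\leq 2^{-g}$ for $0\leq g\leq 1$, we obtain
\begin{equation}\label{E9}
\sum_{i=1}^{l}\rho(B[a,U_i])^{\Lambda}=\rho(B)^{\Lambda}\sum_{i=1}^{l}(1-g_a(U_i))^{\Lambda}\leq\rho(B)^{\Lambda}.
\end{equation}
A good split has at least two parts, so each of its gains is positive. Thus $\rho$ strictly decreases along the recursion, and boxes with active rules occur on at most $m$ levels. By (\ref{E9}), the sum of $\rho(B)^\Lambda$ over one level is at most $m^\Lambda$. Hence at most $m^{\Lambda+1}$ boxes are split. Each split has at most $k(S)\leq m$ parts, so at most $m^{\Lambda+2}\leq m^{3\log T+3}$ solutions are recorded. The final boxes partition $V(S)$, and therefore these solutions form a covering family. Lemma \ref{L1} gives the graph and the bound on its size.

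To avoid computing with irrational numbers, the algorithm can accept a split for $\lambda$ whenever all its gains are positive and
\[
\sum_{i=1}^{l}\rho(B[a,U_i])^{\lambda}\leq\rho(B)^{\lambda}.
\]
Every $\lambda$-good split satisfies this condition. For $\lambda\leq\Lambda$, the condition implies both (\ref{E9}) and the strict decrease of $\rho$, so the analysis is unchanged. Since $T\leq 2^m$, we have $\Lambda\leq 3m+1$, and each box is treated in time polynomial in $size(S)$. The total time is $size(S)^{O(1+\log T)}$. By Lemma \ref{L1}, both $size(S)$ and $T$ are at most $N$.
\end{proof}

\begin{remark}
Theorems \ref{T2}(a) and \ref{T4} together do not give a quasi-polynomial algorithm for satisfiability. The graph returned by $\mathcal A_{split}$ is only guaranteed to have $N^{O(\log N)}$ nodes, and this bound is too weak to separate the two cases in Lemma \ref{L4}.
\end{remark}

\section{Conclusion}\label{S7}

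For five of the six problems from \cite{DM23}, the size of the smallest graph is the only obstacle to a fast construction. For $AD$ with $k\geq 2$, there is a second obstacle unless $\mathrm{P}=\mathrm{NP}$. The table collects the bounds for this problem on $\Sigma(k,d)$. In it, $c>0$ is a suitable constant. The bound $2^{O(N)}$ comes from examining all of the at most $2^{size(S)}$ tuples and applying Lemma \ref{L1}.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Parameters & Sufficient time & Time excluded by ETH\\ \hline
$k=1$ & polynomial \cite{DM23} & --\\
$k\geq 2$, $d=1$ & $N^{O(\log N)}$ & $N^{c\log N}$\\
$k=d=2$ & $2^{O(N)}$ & $2^{2^{c\sqrt{\log N}}}$\\
$k,d\geq 2$, $(k,d)\neq(2,2)$ & $2^{O(N)}$ & $2^{N^c}$
\end{tabular}
\end{center}

Under ETH, the table identifies all pairs $(k,d)$ for which polynomial or quasi-polynomial time is possible. For $k=d=2$, our lower bound is weaker than in the last row, and it remains open whether time $2^{N^{o(1)}}$ is enough in this case.

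\end{document}
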